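\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\HYPE}{\texttt{HYPE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The length of the leash: learnable losses have hypothesis-dependent ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haddouche, Guedj, Rivasplata and Shawe-Taylor obtain PAC-Bayesian bounds for unbounded losses from two devices: a range that depends on the predictor (\HYPE), and a softening of the loss above a threshold. We show that, in a randomised form, both are forced by learnability. Take any loss whose infimum at each data point is normalised to zero, and let $\cE_n$ be its distribution-free minimax excess risk. Softening at a threshold of order $\cE_1+\dots+\cE_m$ moves the optimal risk by $O(\cE_m)$ under every distribution. After an explicit regularisation of the learning curve, this trade-off is optimal for every curve, up to universal constants. For compact classes the softened loss is realised by posteriors, and some posterior has range $O(n\cE_n)$ for all $n$. We also show that an oracle inequality of PAC-Bayesian type forces a hypothesis-dependent range around a common baseline. No convexity, dimension or moment assumption is used.
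\end{abstract}

\section{Introduction}

PAC-Bayesian theory \citep{mcallester,catoni} and the general theory of learnability \citep{ssss} were both built for bounded losses. Most extensions to unbounded losses restrict the data distribution, through tail or moment conditions \citep{alquier,holland} or through central and witness conditions \citep{vanerven,grunwald}.

\citet{hype} restrict the loss and leave the distribution free. Their \HYPE{} condition asks that each predictor $h$ have a finite range $K(h)$, and it remains in use \citep{lemire}. When $K$ is too large they soften the loss above a threshold $s$, at the price of a bias term $\E_{h\sim Q}[K(h)\mathds{1}\{K(h)\ge s\}]$.

We ask the converse question. \emph{If a problem with an unbounded loss can be learnt under all distributions, by whatever method, must it have such ranges, and at what threshold can it be softened?} Read literally, \HYPE{} is not necessary: Remark~\ref{rem:circle} gives a learnable problem in which every predictor has infinite range. The answer changes when predictors are replaced by posteriors. Posteriors of finite range are then enough to approach the optimal risk, and the range required is governed by the partial sums of the learning curve.

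The closest result we know is that of \citet{areces}, who characterise distribution-free solvability for convex losses in finite dimension. Our results hold for arbitrary losses and classes, and they identify the optimal quantitative trade-off.

\paragraph{We make three contributions.}
(i) We bound the bias of softening in terms of the learning curve alone, and show that the bound is optimal for every curve. At the parametric rate we find the exact exponent. (ii) For compact classes we deduce that every problem reduces to its softened version at a constant cost in risk, and that
\[
\cE_n\ \ge\ \frac{1}{Cn}\,\min_Q\,\sup_z\,\E_{h\sim Q}[\ell(h,z)]
\]
with a universal constant $C$. To our knowledge this inequality is new even for bounded losses on finite spaces. (iii) We prove the necessity of finite ranges for learners that only succeed with probability $2/3$, and for non-uniform guarantees.

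\paragraph{Outline.}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} proves the main bound, and Section~\ref{sec:two} shows that two data points are enough to attain it. Section~\ref{sec:pb} constructs softened posteriors and derives a PAC-Bayesian bound for them. Section~\ref{sec:oracle} starts from linear regression and treats oracle inequalities. Appendix~\ref{app:work} discusses earlier work and the origin of our tools. Appendix~\ref{app:proofs} holds the remaining proofs.

\section{Notation}\label{sec:notation}

A problem consists of a data space $\cZ$, a class $\cH$ and a jointly measurable loss $\ell:\cH\times\cZ\to[0,\infty]$. We set $0\cdot\infty=0$. A \emph{posterior} is any probability measure $Q$ on $\cH$, and a predictor is identified with its Dirac mass. For a distribution $\mu$ on $\cZ$, write
\[
\ell(Q,z)=\E_{h\sim Q}[\ell(h,z)],\qquad R_\mu(Q)=\E_{z\sim\mu}[\ell(Q,z)],\qquad L(\mu)=\inf_h R_\mu(h).
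\]
The optimal risk $L$ is concave. The \emph{range} of $Q$ is $K(Q)=\sup_z\ell(Q,z)$, so \HYPE{} states that $K(h)<\infty$ for all $h$. Except in Theorem~\ref{th:oracle}, we assume that
\begin{equation}\label{eq:norm}
\inf_h\ell(h,z)=0\ \text{ for all }z,\qquad L(\mu)<\infty\ \text{ for all finitely supported }\mu .
\end{equation}
The first condition is a normalisation, since subtracting a function of $z$ does not affect comparisons between predictors. The second is automatic for real-valued losses.

A \emph{learner} maps an i.i.d.\ sample and an independent seed measurably to a posterior $\hat Q$. The minimax excess risk with $n\ge1$ points is
\[
\cE_n=\inf_{\hat Q}\ \sup_{\mu:\,L(\mu)<\infty}\ \E\big[R_\mu(\hat Q)-L(\mu)\big]\in[0,\infty].
\]

\begin{definition}[Regularised learning curve]
For $j,m\ge1$, let
\[
r_j=\inf_{n\ge1}\cE_n\max(1,n/j),\qquad \Sigma_m=r_1+\dots+r_m .
\]
\end{definition}
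Thus $(r_j)$ is the largest non-increasing sequence below $(\cE_j)$ for which $jr_j$ is non-decreasing. It is finite as soon as one $\cE_n$ is finite.

\begin{definition}[Softening bias]
For $s\ge0$, let $R_{\mu,s}(h)=\E_{z\sim\mu}[\min(\ell(h,z),s)]$ and
\[
b(s)=\sup_\mu\Big\{L(\mu)-\inf_hR_{\mu,s}(h)\Big\},
\]
where the supremum runs over all distributions. In particular $b(0)=\sup_\mu L(\mu)$.
\end{definition}
Every softening function $\psi$ of \citet{hype} satisfies $\psi(x)\ge\min(x,1)$. Upper bounds on $b(s)$ therefore apply to all their softened losses $s\psi(\ell/s)$.

Finally, $H$ is the binary entropy in nats. The \emph{gap} of a function on an interval is the supremum there of the function minus its chord.

\section{Softening bias via the learning curve}\label{sec:main}

Throughout, $C=1.1\cdot10^5$. We have not tried to optimise this value.

\begin{theorem}\label{th:main}
Suppose that $\cE_n<\infty$ for some $n$. Then:
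\begin{itemize}
\item[(i)] $b(0)\le Cn\cE_n$ for every $n\ge1$;
\item[(ii)] $b(s)\le105\,r_m$ for every $m\ge1$ and every $s\ge C\Sigma_m$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\cE_n=O(n^{-\alpha})$ with $0<\alpha<1$, then $b(s)=O(s^{-\alpha/(1-\alpha)})$. This is the bias that a bounded moment of order $1/(1-\alpha)$ would give, although no moment is assumed. A single finite value $\cE_n$ is also informative. For $m\le n$ it gives bias $O(n\cE_n/m)$ at threshold $O(n\cE_n(1+\log m))$.
\end{remark}

We first control $L$ along segments.

\begin{lemma}\label{l:segment}
Let $\rho_t=(1-t)\mu+t\nu$, and suppose that $\lambda(t)=L(\rho_t)$ is finite on $[0,1]$. Suppose that a learner using $n$ points has excess risk at most $\epsilon$ with probability at least $2/3$ under each $\rho_t$. Then, for $0<p\le1$, the gap of $\lambda$ on $[0,p]$ is at most $35\,\epsilon\max(1,np)$.
\end{lemma}
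Appendix~\ref{app:segment} gives the proof. By Markov's inequality any $\epsilon>3\cE_n$ is admissible, so the gap on $[0,1/j]$ is at most $105\,r_j$.

\begin{lemma}\label{l:dyadic}
Let $\lambda:[0,1]\to\mathbb R$ be concave, with gap at most $\gamma_j$ on $[0,1/j]$ for all $j$, where $(\gamma_j)$ is non-increasing. Then for all $m\ge1$ and $p\in[0,1]$,
\[
\lambda(p)\le(1-p)\lambda(0)+p\lambda(1)+4p\sum_{j\le m}\gamma_j+\gamma_m .
\]
\end{lemma}
\begin{proof}
Let $g$ be $\lambda$ minus its chord on $[0,1]$, and choose $J$ with $m\le2^J<2m$. The hypothesis on $[0,2^{-k}]$ gives
\[
2^{k+1}g(2^{-k-1})-2^kg(2^{-k})\le2^{k+1}\gamma_{2^k}\le4\sum_{2^{k-1}<j\le2^k}\gamma_j .
\]
Summing over $0\le k<J$ yields $2^Jg(2^{-J})\le4\sum_{j\le m}\gamma_j$. For $p\ge2^{-J}$, concavity gives $g(p)\le p\,2^Jg(2^{-J})$. For $p\le2^{-J}$, the hypothesis gives the same inequality with the extra term $\gamma_{2^J}\le\gamma_m$.
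\end{proof}

Bounds along segments cannot prove part (i). For instance, the Shannon entropy on $n$ points vanishes at the vertices and has gap at most $\log2$ on every segment, yet it reaches $\log n$. The next lemma moves $k$ pairs of atoms at once, for nearly the cost of moving one pair. It uses a prior whose posterior mean is dominated, in convex order, by a contracted copy of the prior.

\begin{lemma}\label{l:shrink}
Let $\rho$ be finitely supported, with $\rho\ge a\sum_{j=1}^k(\delta_{x_j}+\delta_{y_j})$ for some $a>0$ and some points $x_j,y_j$, not necessarily distinct. For $u\in[-1,1]^k$, put $\rho_u=\rho+a\sum_ju_j(\delta_{x_j}-\delta_{y_j})$. If $U$ is uniform on $[-1,1]^k$, then
\[
L(\rho)-\E[L(\rho_U)]\le(2+4na+\log k)\,\cE_n .
\]
\end{lemma}
\begin{proof}
The function $G(u)=L(\rho)-L(\rho_u)$ is convex, vanishes at $0$, and is bounded by \eqref{eq:norm}. In particular $\E[G(U)]\ge0$.

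Generate each of $n$ points from $\rho_U$ as follows. For each $j\le k$, with probability $2a$ the point receives label $j$. It is then set to $x_j$ with probability $(1+U_j)/2$, and to $y_j$ otherwise. With the remaining probability it is drawn from the rest of $\rho$. Let $M_j$ count the points with label $j$, and let $N_j$ count those among them for which $x_j$ was chosen.

The vector $M$ is independent of $U$. Given $M$, the $N_j$ are independent and uniform on $\{0,\dots,M_j\}$. By Laplace's rule, the conditional mean of $U_j$ given all labels, choices, data and the seed is
\[
\bar U_j=\frac{2N_j-M_j}{M_j+2}.
\]
Risks are affine in $u$, so every learner satisfies $\E[R_{\rho_U}(\hat Q)]=\E[R_{\rho_{\bar U}}(\hat Q)]\ge\E[L(\rho_{\bar U})]$. Hence
\begin{equation}\label{eq:bayes}
\E[G(U)]-\E[G(\bar U)]\le\cE_n .
\end{equation}

Now fix $M$ and write $\bar U_j=c_jV_j$, where
\[
c_j=1-\frac1{M_j+2},\qquad V_j=\frac{2N_j-M_j}{M_j+1}.
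\]
Cut $[-1,1]$ into $M_j+1$ equal cells. Then $V_j$ is uniform on their midpoints, so it has the law of the conditional mean of a uniform variable given its cell. With $c=\max_jc_j$ held fixed,
\[
\E[G(\bar U)\mid M]\le\E_U[G(c_1U_1,\dots,c_kU_k)]\le\E_U[G(cU)]\le c\,\E[G(U)].
\]
The first step is Jensen's inequality. The second holds because the expectation is convex and even in each $c_j$, hence non-decreasing in $c_j\in[0,1]$. The third uses $G(0)=0$. Together with \eqref{eq:bayes} and Jensen's inequality, this gives
\[
\cE_n\ge\E[G(U)]\ \E\Big[\frac1{2+\max_jM_j}\Big]\ge\frac{\E[G(U)]}{2+\E[\max_jM_j]} .
\]
Finally, $\E[\max_jM_j]\le\log\sum_j\E[e^{M_j}]\le\log k+2(e-1)na$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $n$ and a finite $\epsilon>\cE_n$, and put $A=27000$.

\emph{Step 1: distributions on $2n$ points.} Fix $z_1,\dots,z_{2n}$, with repetitions allowed. On the simplex of weights, define
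\[
F(w)=L\Big(\sum_iw_i\delta_{z_i}\Big),\qquad F^*=\sup_wF(w)<\infty,\qquad\Phi(w)=\sum_iw_i^{3/2}\in[0,1].
\]
Choose $w$ maximising $F+An\epsilon\,\Phi$ to within $\epsilon$, and relabel so that $w_1\ge w_2\ge\dots$. We claim that $w_1>1/2$.

Suppose not. Then $\sum_{k\le n}w_{2k}\ge1/4$. Since $\sum_kk^{-9/8}\le9$, some $k\le n$ satisfies
\[
a:=w_{2k}\ge k^{-9/8}/36 .
\]
Let $W$ be obtained from $w$ by adding $aU_j$ to $w_{2j-1}$ and subtracting it from $w_{2j}$, for each $j\le k$. For $i\le2k$, the variable $W_i$ lies in $[0,2w_i]$, and has mean $w_i$ and variance $a^2/3$. On $(0,2w_i]$ the second derivative of $x^{3/2}$ is at least $1/(2\sqrt{w_i})$. Therefore
\[
\E[\Phi(W)]-\Phi(w)\ge\frac{a^2}{12}\sum_{i\le2k}w_i^{-1/2}\ge\frac{a^2(2k)^{3/2}}{12}\ge\frac{a^2k^{3/2}}5,
\]
where the middle step uses the convexity of $x^{-1/2}$ and $\sum_iw_i\le1$. Put $X=na^2k^{3/2}$. The choice of $w$ and Lemma~\ref{l:shrink} give
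\[
AX/5\le3+4na+\log k .
\]
The lower bound on $a$ gives $na\le36X$. Since $n\ge k$, it also gives $k^{1/4}\le1296X$. As $3+\log k\le4k^{1/4}$, the right-hand side is at most $5328X$. This contradicts $A/5=5400$ and proves the claim.

So $w$ lies on a segment that starts at a vertex, and gives that vertex weight above $1/2$. The function $F$ vanishes at vertices by \eqref{eq:norm}. Lemma~\ref{l:segment} with $p=1$ then yields $F(w)\le F^*/2+105n\epsilon$. The choice of $w$ also gives $F^*\le F(w)+An\epsilon+\epsilon$. Hence $F^*\le2(A+106)n\epsilon$.

\emph{Step 2: arbitrary distributions.} Draw $z_1,\dots,z_{2n}$ independently from $\mu$, and let $\hat\mu$ be their empirical measure. Run a learner with worst-case expected excess risk at most $\epsilon$ on $n$ draws from $\hat\mu$. By Step 1,
\[
\E[R_{\hat\mu}(\hat Q)]\le2(A+106)n\epsilon+\epsilon .
\]
Each index $i$ is missed with probability $(1-\frac1{2n})^n\ge\frac12$. Given this event, $z_i$ has law $\mu$ and is independent of $\hat Q$. Losses are non-negative, so the left-hand side is at least $L(\mu)/2$. Letting $\epsilon\downarrow\cE_n$ and taking the infimum over $n$, we obtain
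\begin{equation}\label{eq:b0}
b(0)\le(4A+426)\,r_1\le(C-420)\,r_1 .
\end{equation}
This proves (i).

\emph{Step 3: softening.} Fix $\mu$, $h$ and $s\ge C\Sigma_m$. Write $\mu=(1-p)\mu'+p\mu''$, where $\mu'$ and $\mu''$ are the conditional laws on $\{\ell(h,\cdot)\le s\}$ and on its complement. A component of weight zero is chosen arbitrarily. By \eqref{eq:b0}, $L$ is finite everywhere, so Lemmas~\ref{l:segment} and~\ref{l:dyadic} apply with $\gamma_j=105r_j$:
\[
L(\mu)\le(1-p)R_{\mu'}(h)+p\big(b(0)+420\Sigma_m\big)+105r_m\le R_{\mu,s}(h)+105r_m .\qedhere
\]
\end{proof}

\section{Tightness check: the two-point case}\label{sec:two}

Theorem~\ref{th:main} cannot be improved for any learning curve, except in its constants. The extremal problem is a proper scoring rule whose loss on one outcome is the regularised curve itself.

\begin{theorem}\label{th:lower}
Let $(a_n)$ be a sequence in $[0,\infty]$ that is not identically infinite. Define
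\[
f(q)=\inf_na_n\max(1,nq),\qquad\bar r_j=f(1/j),\qquad\bar\Sigma_m=\sum_{j\le m}\bar r_j .
\]
There is a problem with $\cZ=\{0,1\}$ such that $\cE_n\le a_n$ for all $n$, while
\[
b(0)\ge\bar r_1/4\qquad\text{and}\qquad b(\bar\Sigma_m/6)\ge\bar r_m/6\quad\text{for all }m\ge2 .
\]
\end{theorem}
\begin{proof}
On $(0,1]$, $f$ is non-decreasing and $f(q)/q$ is non-increasing, so $f$ is locally Lipschitz. Take $\cH=[0,1]$, with $\ell(0,0)=0$, $\ell(0,1)=\infty$ and, for $q>0$,
\[
\ell(q,0)=f(q),\qquad\ell(q,1)=\int_q^1f'(t)\frac{1-t}t\,dt .
\]
Under the Bernoulli law with parameter $p>0$, the risk has derivative $f'(q)(q-p)/q$, so $q=p$ is optimal. Condition \eqref{eq:norm} holds. The excess risk of $q>0$ is
\[
\int_p^qf'(t)\frac{t-p}t\,dt\le\frac{|q-p|}q\,|f(q)-f(p)|\le\frac{f(q)}q\cdot\frac{(q-p)^2}q,
\]
by the two monotonicity properties. For $p=0$ the excess risk equals the last expression.

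Let $\hat q=(1+\sum_iz_i)/(n+1)$. Then $f(\hat q)/\hat q\le(n+1)a_n$. Since $p\,\E[1/\hat q]=1-(1-p)^{n+1}\le1$,
\[
\E\big[(\hat q-p)^2/\hat q\big]\le\E[\hat q]-p\le\frac1{n+1}.
\]
Thus $\cE_n\le a_n$.

Integration by parts shows that the optimal risk at $p=1/m$ is
\begin{equation}\label{eq:value}
p\int_p^1\frac{f(t)}{t^2}\,dt=\frac1m\int_1^mf(1/x)\,dx\ge\frac1m\sum_{j=2}^m\bar r_j\ge\frac{\bar\Sigma_m}{3m},
\end{equation}
where we used $\bar r_1\le2\bar r_2$. Taking $m=2$ gives $b(0)\ge\bar r_2/2\ge\bar r_1/4$. The predictor $0$ has softened risk $s/m$, so $b(\bar\Sigma_m/6)\ge\bar\Sigma_m/(6m)\ge\bar r_m/6$.
\end{proof}

At the parametric rate the bias decays exponentially, and the exponent can be found exactly.

\begin{theorem}\label{th:fast}
For any problem with $c:=\liminf_nn\cE_n\in(0,\infty)$ and any $s\ge0$,
\[
b(s)\le2c\log\Big(1+e^{(b(0)-s)/(2c)}\Big),\qquad\text{where }b(0)\le Cc .
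\]
\end{theorem}
Appendix~\ref{app:fast} gives the proof.

\begin{remark}
For the logarithmic loss on two outcomes, $n\cE_n\to1/2$ \citep{braess}, and $b(s)\ge\sup_p\{H(p)-ps\}=\log(1+e^{-s})$. The exponent $1/(2c)$ is therefore attained.
\end{remark}

\section{PAC-Bayesian bounds with softened posteriors}\label{sec:pb}

So far we have compared optimal risks. To realise the softened loss at all data points simultaneously, we need the class to be closed under limits.

\begin{definition}[Compact problem]
A problem is \emph{compact} if $\cH$ is a compact metric space and each $\ell(\cdot,z):\cH\to[0,\infty]$ is continuous.
\end{definition}
Infinite values are allowed and no uniformity in $z$ is required, so this does not bound the loss. We use the following standard form of the minimax theorem.

\begin{lemma}\label{l:minimax}
Let $(u_i)$ be lower semicontinuous affine maps from a non-empty compact convex set to $[0,\infty]$, and let $c_i\in\mathbb R$. Suppose that for every finite subfamily and all weights $\theta_i>0$, some $x$ satisfies $\sum_i\theta_i(u_i(x)-c_i)\le0$. Then some $x$ satisfies $u_i(x)\le c_i$ for all $i$.
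\end{lemma}
\begin{proof}
By compactness it suffices to treat $d<\infty$ constraints, each relaxed by some $\kappa>0$. The set $Y=\{y\in\mathbb R^d:\exists x\ \forall i,\ y_i\ge u_i(x)-c_i\}$ is non-empty, convex and upward closed. If it omits $(\kappa,\dots,\kappa)$, separation gives a probability vector $\theta$ with $\theta\cdot y\ge\kappa$ on $Y$. The coordinates are bounded below on $Y$, so $\theta\cdot y>0$ persists on $Y$ after a small positive constant is added to each $\theta_i$. This contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{th:flat}
For a compact problem with $b(s)<\infty$, there is a Borel map $Q\mapsto Q^\flat$ on posteriors such that
\begin{equation}\label{eq:flat}
\ell(Q^\flat,z)\le\E_{h\sim Q}[\min(\ell(h,z),s)]+b(s)\qquad\text{for all }z .
\end{equation}
Consequently, if some $\cE_n$ is finite, then:
\begin{itemize}
\item[(i)] $\min_QK(Q)=b(0)\le Cn\cE_n$ for all $n$;
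\item[(ii)] for all $h$ and $m$, some posterior $Q$ has $\ell(Q,\cdot)\le\ell(h,\cdot)+105r_m$ and $K(Q)\le(C+105)\Sigma_m$.
\end{itemize}
\end{theorem}
\begin{proof}
The set of posteriors is weakly compact, and $\ell(\cdot,z)$ is lower semicontinuous on it. For finitely supported $\mu$, the infimum $L(\mu)$ is attained and is at most $\E_{h\sim Q}[R_{\mu,s}(h)]+b(s)$. Lemma~\ref{l:minimax} therefore provides $Q^\flat$. The right-hand side of \eqref{eq:flat} is continuous in $Q$, so the admissible pairs $(Q,Q^\flat)$ form a closed set. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection.

For (i), take $s=0$ and note that $L(\mu)\le K(Q)$ for all $\mu$ and $Q$. For (ii), take $s=C\Sigma_m$. In both cases apply Theorem~\ref{th:main}.
\end{proof}

If $\cH$ is a convex subset of a locally convex space and the loss is convex, $Q^\flat$ can be replaced by its barycentre, which is a single predictor. In general randomisation is needed.

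\begin{remark}\label{rem:circle}
Let $\cH=\cZ$ be the unit circle in $\mathbb C$, and let $\ell(h,z)=\log(2/|h-z|)$. Every predictor has infinite range. For $0<t<1$, the Poisson kernel $Q_h$ at the point $th$ has
\[
\ell(Q_h,z)=\log\frac2{|th-z|}=\log2+\operatorname{Re}\sum_{k\ge1}\frac{(th\bar z)^k}k .
\]
Since $|th-z|^2=(1-t)^2+t|h-z|^2$, this is at most $\min\{\ell(h,z)+\frac12\log\frac1t,\ \log\frac2{1-t}\}$. By the series, the expected uniform deviation of the empirical risks of the $Q_h$ is at most $n^{-1/2}\log\frac1{1-t}$. Minimising these empirical risks with $t=1-1/n$ gives $\cE_n=O(n^{-1/2}\log n)$.
\end{remark}

We can now reduce any compact problem to a bounded one. Let $\cE_{n,s}$ be the minimax excess risk for the loss $\min(\ell,s)$.

\begin{corollary}
A compact problem has $\cE_n\to0$ if and only if $b(s)\to0$ and $\lim_n\cE_{n,s}\to0$ as $s\to\infty$. Moreover, if $\cE_n<\infty$ and $s\ge C\Sigma_n$, then
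\[
\cE_n\le\cE_{n,s}+b(s)\le211\,\cE_n .
\]
\end{corollary}
\begin{proof}
Applying $Q\mapsto Q^\flat$ to a learner for the softened loss gives $\cE_n\le\cE_{n,s}+b(s)$. Running a learner for $\ell$ on the softened problem gives $\cE_{n,s}\le\cE_n+b(s)$. Both claims follow from Theorem~\ref{th:main} and $r_n\le\cE_n$.
\end{proof}

\begin{corollary}\label{cor:pb}
Consider a compact problem with some $\cE_n$ finite. Fix $j\ge1$, $s=C\Sigma_j$, $\alpha\in\mathbb R$, $\delta\in(0,1)$ and a data-free prior $P$. With probability at least $1-\delta$ over $m$ points from any $\mu$, every $Q\ll P$ satisfies
\[
R_\mu(Q^\flat)\le\E_{h\sim Q}\Big[\frac1m\sum_{i=1}^m\min(\ell(h,z_i),s)\Big]+105r_j+\frac{\KL(Q\|P)+\log(1/\delta)}{m^\alpha}+\frac{s^2}{8m^{1-\alpha}} .
\]
\end{corollary}
\begin{proof}
Let $\Delta(h)$ be $R_{\mu,s}(h)$ minus its empirical counterpart. Hoeffding's lemma gives $\E[e^{m^\alpha\Delta(h)}]\le\exp(s^2m^{2\alpha-1}/8)$. Integrate over $P$, apply Markov's inequality and the Donsker--Varadhan inequality, and conclude with \eqref{eq:flat}.
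\end{proof}

\section{From linear regression to oracle inequalities}\label{sec:oracle}

\citet{hype} apply their bound to $\ell(h,(x,y))=|\langle h,x\rangle-y|$, with bounded data and unbounded $h$. Take dimension one and $|x|,|y|\le1$; the normalisation \eqref{eq:norm} only affects points with $x=0$. For $v\ge1$, put mass $v/(v+1)$ on $(1/v,1)$ and mass $1/(v+1)$ on $(1,0)$. The optimal risk is $v/(v+1)$, while $h=v$ has softened risk at most $s/(v+1)$. Hence $b(s)\ge1$ for all $s$, and Theorem~\ref{th:main} rules out any uniform rate.

What a two-sided PAC-Bayesian bound provides here is an \emph{oracle inequality}: for every $\mu$, with probability at least $2/3$,
\begin{equation}\label{eq:oracle}
R_\mu(\hat Q)\le\inf_Q\{R_\mu(Q)+\pen(Q)\},
\end{equation}
where $\pen(Q)$ is proportional to $(\KL(Q\|P)+\text{const})/m^\alpha$. This weaker guarantee also forces finite ranges, which now depend on the comparator.

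\begin{theorem}\label{th:oracle}
Let $\pen$ map posteriors to $[0,\infty]$, with $\ell(Q,\cdot)$ finite-valued whenever $\pen(Q)<\infty$. Suppose that a learner using $m$ points satisfies \eqref{eq:oracle}, and that $\pen(\hat Q)$ is a finite random variable. Fix $z_0\in\cZ$. There are a constant $c\ge0$ and a posterior $Q_0$ with finite-valued loss $\ell_0=\ell(Q_0,\cdot)$ such that the following holds. For every $Q$ of finite penalty, with $D(Q)=4m(\ell(Q,z_0)+\pen(Q)+3c)$:
\begin{itemize}
\item[(i)] $\ell(Q,\cdot)\ge\ell_0-D(Q)$;
\item[(ii)] for every $\mu$, some $Q'$ has $R_\mu(Q')\le R_\mu(Q)+\pen(Q)$ and $\ell(Q',\cdot)\le\ell_0+8mD(Q)$;
\item[(iii)] if the problem is compact, some $Q'$ has $\ell(Q',\cdot)\le\min\{\ell(Q,\cdot)+\pen(Q),\ \ell_0+8mD(Q)\}$.
\end{itemize}
\end{theorem}

By (i), the softened loss in (iii) differs from the baseline $\ell_0$ by an amount in $[-D(Q),8mD(Q)]$. This is a hypothesis-dependent range. The baseline cannot be dropped. For $\ell(h,z)=|h-z|$ on $\mathbb R$, every posterior has infinite range. Yet $|\ell(h,z)-|z||\le|h|$, and this is enough for a PAC-Bayesian oracle inequality with a Gaussian prior.

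For a uniform guarantee no baseline is needed, and we obtain the optimal order without compactness.

\begin{theorem}\label{th:prob}
Assume \eqref{eq:norm}. Suppose that a learner using $m$ points satisfies $R_\mu(\hat Q)\le L(\mu)+\epsilon$ with probability at least $2/3$, for every $\mu$. Then every $\mu$ admits a posterior $Q$ with
\[
R_\mu(Q)\le L(\mu)+\epsilon\qquad\text{and}\qquad K(Q)\le580\,m\epsilon\,(1+\log m).
\]
\end{theorem}
Both theorems are proved in Appendix~\ref{app:oracle}.

\begin{remark}
The logarithm is needed. Take $a_n=m\epsilon/(3n)$ in Theorem~\ref{th:lower}, so that the hypothesis holds by Markov's inequality. By \eqref{eq:value}, the optimal risk at $p=1/m$ is $\frac\epsilon3\log m$. Hence $\ell(Q,0)\le\epsilon$ forces $\ell(Q,1)\ge m\epsilon(\frac13\log m-1)$.

Nor can $2/3$ be replaced by $1/2$. On $\cH=\cZ=\{0,1\}$ with $\ell(h,z)=v\mathds 1\{h\ne z\}$, a coin toss is exactly optimal with probability at least $1/2$. Every posterior has range at least $v/2$, and $v$ is arbitrary.
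\end{remark}

\section{Conclusion}

Once posteriors are allowed, finite ranges and softening follow from distribution-free learnability, at a scale set by the learning curve. The softened posteriors come from a minimax argument, and we give no efficient way to compute them. We do not know whether Theorem~\ref{th:main}(i) holds for learners that only succeed with probability $2/3$, where Theorem~\ref{th:prob} loses a logarithm. We also leave open the best dependence on $m$ in Theorem~\ref{th:oracle}.

\appendix

\section{Existing work}\label{app:work}

\subsection{Haddouche et al., 2020}
Their Theorem 5.5 bounds the risk of $Q$ by its softened empirical risk, complexity terms, and the bias $\E_{h\sim Q}[K(h)\mathds 1\{K(h)\ge s\}]$. In the problem of Remark~\ref{rem:circle} this bias is infinite for every $Q$. Corollary~\ref{cor:pb} replaces it by $105r_j$, which tends to zero with $j$ whenever $\cE_n\to0$. The price is that the bound certifies $Q^\flat$ and not $Q$ itself.

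\subsection{Areces and Duchi, 2025, and other necessary conditions}
\citet{areces} determine when the distribution-free minimax risk of a finite-dimensional convex problem vanishes. Their criterion involves control of the losses on compact sets of parameters, uniformly in the data point. It can be read as a qualitative necessity result for \HYPE{} in that setting. \citet{ssss} characterise learnability for general classes, but assume a bounded loss. \citet{tsir} allow unbounded metric losses and characterise consistency in the realisable case, without uniform rates.

\subsection{Origin of the tools}
Hiding a large loss in a small contamination goes back to \citet{bahadur}. Lemma~\ref{l:segment} chains Le Cam's two-point argument, in the spirit of \citet{donoho}. Comparing the curvature of $L$ with that of the entropy is the viewpoint of \citet{curvature}. Lemma~\ref{l:shrink} uses Kahane's contraction argument, and Step 2 of the main proof is the usual no-free-lunch argument. Theorem~\ref{th:lower} uses the integral representation of proper scoring rules \citep{schervish}. Lemma~\ref{l:majority} is inspired by the treatment of nearly additive functions in \citet{kalton}. Lemma~\ref{l:density} is the Nikishin--Maurey change of density \citep{maurey}.

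\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:segment}}\label{app:segment}
Put $\theta=\arcsin\sqrt p$, $N=\lfloor6\sqrt n\,\theta\rfloor+1$ and $\tau=\theta/N<1/(6\sqrt n)$. Let $t_i=\sin^2(i\tau)$ for $0\le i\le N$. The Bernoulli laws with parameters $t_i$ and $t_j$ have Hellinger affinity $\cos((i-j)\tau)$. For $0<j-i\le2$, the total variation distance between their $n$-fold products is therefore at most
\[
\sqrt{1-\cos^{2n}(2\tau)}\le2\tau\sqrt n<1/3 .
\]
A sample from $\rho_t$ can be generated from a Bernoulli sample by a rule that does not depend on $t$. The same bound thus holds for samples from $\rho_{t_i}$ and $\rho_{t_j}$, and some output of the learner is $\epsilon$-optimal for both. Its risk is affine in $t$ and lies above $\lambda$. Hence the gap of $\lambda$ on $[t_i,t_j]$ is at most $\epsilon$.

For $0<i<N$, write $t_i=u_it_{i-1}+(1-u_i)t_{i+1}$, and set
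\[
\Delta_ig=g(t_i)-u_ig(t_{i-1})-(1-u_i)g(t_{i+1}).
\]
We have shown that $\Delta_i\lambda\le\epsilon$. Relative entropy is at least $-2\log$ of the affinity, so, writing $\mathrm{kl}$ for its binary version,
\[
\Delta_iH=u_i\,\mathrm{kl}(t_{i-1}\|t_i)+(1-u_i)\,\mathrm{kl}(t_{i+1}\|t_i)\ge-2\log\cos\tau\ge\tau^2 .
\]
Thus $\lambda-\epsilon H/\tau^2$ is convex on the grid, and lies below its chord there.

The gap of $H$ on $[0,p]$ is at most $p\log2$. Indeed, let $B$ and $B'$ be independent Bernoulli variables with parameters $u$ and $p$. In terms of mutual information,
\[
H(up)-uH(p)=I(B;BB')\le I(B;(BB',B'))=pH(u).
\]
At grid points, $\lambda$ therefore exceeds its chord on $[0,p]$ by at most $\epsilon p\tau^{-2}\log2$. Between grid points we add $\epsilon$. Since $\theta\ge\sqrt p$,
\[
p\tau^{-2}\le(6\sqrt{np}+1)^2\le49\max(1,np).
\]
The result follows from $49\log2+1<35$.\qed

\subsection{Proof of Theorem~\ref{th:fast}}\label{app:fast}
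Theorem~\ref{th:main}(i) gives $b(0)\le Cc$. Fix $\mu,\nu$, and let $\lambda(t)=L((1-t)\mu+t\nu)$. Its gap on $[0,1/j]$ is at most $105r_j\le105c/j$. So the concave function $\lambda$ is continuous at $0$, and by symmetry at $1$.

Let $T$ have the Beta law with parameters $(\beta_1,\beta_2)$. Given $T$, let $B_1,\dots,B_n$ be independent Bernoulli variables with parameter $T$. Put
\[
\bar T=\E[T\mid B_1,\dots,B_n]=\frac{\beta_1+\sum_iB_i}{\beta_1+\beta_2+n}.
\]
Draw the $i$th data point from $\nu$ if $B_i=1$, and from $\mu$ otherwise. The argument for \eqref{eq:bayes} gives
\begin{equation}\label{eq:beta}
\E[\lambda(\bar T)]-\E[\lambda(T)]\le\cE_n .
\end{equation}

Fix $0<\kappa<1$ and a smooth density $\varphi$ supported in $(0,\kappa)$. Let
\[
g(t)=\int\lambda(u+(1-\kappa)t)\,\varphi(u)\,du .
\]
This function is $C^2$ on $[0,1]$. It is an average of restrictions of $L$ to segments, so it also satisfies \eqref{eq:beta}. Expand $g(T)$ around $\bar T$; the linear term has mean zero. Uniformly in $T$, we have $n\E[(T-\bar T)^2\mid T]\to T(1-T)$ and $\E[(T-\bar T)^4\mid T]=O(n^{-2})$. As $g''$ is uniformly continuous,
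\[
n\big(\E[g(\bar T)]-\E[g(T)]\big)\longrightarrow-\tfrac12\E[g''(T)T(1-T)].
\]
The limit is at most $c$. Letting the Beta law concentrate at $t\in(0,1)$ gives $-g''(t)\,t(1-t)\le2c$, so $g-2cH$ is convex. Letting $\kappa\to0$, we obtain
\[
\lambda(p)\le(1-p)\lambda(0)+p\lambda(1)+2cH(p).
\]
Apply this to the decomposition in Step 3 of the proof of Theorem~\ref{th:main}:
\[
L(\mu)-R_{\mu,s}(h)\le\sup_p\{p(b(0)-s)+2cH(p)\}=2c\log\big(1+e^{(b(0)-s)/(2c)}\big).
\]
This is the claimed bound.\qed

\subsection{Proofs of Theorems~\ref{th:oracle} and~\ref{th:prob}}\label{app:oracle}
Let $\eta=1/(4m)$, and let $\Pi_\mu$ be the joint law of the seed and of $m$ points from $\mu$. If $\rho=(1-\eta)\mu+\eta\nu$, then $\Pi_\rho\ge(1-\eta)^m\Pi_\mu\ge\frac34\Pi_\mu$. For any event $E$, it follows that
\begin{equation}\label{eq:contam}
\Pi_\rho(E)\ge2/3\quad\Longrightarrow\quad\Pi_\mu(E)\ge5/9 .
\end{equation}

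\begin{lemma}\label{l:majority}
Let $\Lambda$ be a real function on the convex hull $\mathcal C$ of distributions $\rho_1,\dots,\rho_k$, and let $c\ge0$. Say that $Q$ \emph{fits} $\rho$ if $R_\rho(Q)\le\Lambda(\rho)$ and $R_{\rho'}(Q)\ge\Lambda(\rho')-c$ for all $\rho'\in\mathcal C$. Suppose that one random posterior fits each given $\rho\in\mathcal C$ with probability greater than $1/2$. Then, for every probability vector $w$,
\[
g(w):=\Lambda\Big(\sum_iw_i\rho_i\Big)-\sum_iw_i\Lambda(\rho_i)\le3c .
\]
\end{lemma}
\begin{proof}
If one posterior fits several distributions, then $\Lambda$ at any mixture of them exceeds the corresponding average of its values by at most $c$. We use induction on the size of the support of $w$.

By averaging, some posterior fits $\rho_i$ for all $i$ in a set $I$ of weight $t>1/2$. Let $w'$ be $w$ conditioned on $I$, so that $g(w')\le c$. If $t=1$ we are done. Otherwise let $w''$ be $w$ conditioned on the complement of $I$. By induction, $g(w'')\le3c$. Two events of probability greater than $1/2$ intersect, so some posterior fits both $\sum_iw_i'\rho_i$ and $\sum_iw_i''\rho_i$. Therefore $g(w)\le c+tc+3(1-t)c\le3c$.
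\end{proof}

\begin{lemma}\label{l:density}
Let $(\rho_i)$ be any family of distributions, let $c_i\in\mathbb R$, and let $\hat Q$ be a random posterior. Suppose that, for some $\gamma>0$, each finite convex combination of the inequalities $R_{\rho_i}(\hat Q)\le c_i$ holds with probability at least $\gamma$. Then there is a probability density $W$ such that $Q=\E[W\hat Q]$ satisfies $R_{\rho_i}(Q)\le c_i$ for all $i$.
\end{lemma}
\begin{proof}
The densities bounded by $1/\gamma$ form a weakly compact convex subset of $L^2$. The map $W\mapsto\E[WR_{\rho_i}(\hat Q)]$ is affine. It is lower semicontinuous, being the supremum over $v$ of the maps $W\mapsto\E[W\min(R_{\rho_i}(\hat Q),v)]$. Normalised indicators of the stated events verify the hypothesis of Lemma~\ref{l:minimax}. Tonelli's theorem concludes.
\end{proof}

Below, $\nu$ is always finitely supported. We write $\sigma_\nu=(1-\eta)\delta_{z_0}+\eta\nu$, $\sigma_z=\sigma_{\delta_z}$ and $\Pi_0=\Pi_{\delta_{z_0}}$.

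\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Let $\Lambda(\mu)$ be the right-hand side of \eqref{eq:oracle}. It is finite for finitely supported $\mu$. Choose $c\ge0$ with $\Pi_0(\pen(\hat Q)>c)<1/18$. Any output with penalty at most $c$ has risk at least $\Lambda-c$ under every distribution. By \eqref{eq:contam}, with $\Pi_0$-probability greater than $1/2$, the output has penalty at most $c$ and fits $\sigma_\nu$. On this event Lemma~\ref{l:majority} gives
\[
R_{\sigma_\nu}(\hat Q)\le\Lambda(\sigma_\nu)\le\E_{z\sim\nu}[\Lambda(\sigma_z)]+3c .
\]
Apply Lemma~\ref{l:density} to the family $(\sigma_z)$, under $\Pi_0$ conditioned on $\pen(\hat Q)\le c$. We obtain $Q_0$ such that, for all $z$ and $Q$,
\[
\eta\,\ell_0(z)\le R_{\sigma_z}(Q_0)\le\Lambda(\sigma_z)+3c\le\eta\,\ell(Q,z)+\ell(Q,z_0)+\pen(Q)+3c .
\]
This shows that $\ell_0$ is finite-valued and proves (i). Since $Q_0$ is a mixture of outputs with penalty at most $c$, we also have $\Lambda(\rho)\le R_\rho(Q_0)+c$ for all $\rho$.

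For (ii), write $D=D(Q)\ge c$. If $R_\mu(Q)=\infty$, take $Q'=Q_0$. Otherwise $R_\mu(Q_0)<\infty$ by (i). Let $\rho=(1-\eta)\mu+\eta\nu$. By \eqref{eq:oracle} and \eqref{eq:contam}, with $\Pi_\mu$-probability at least $2/9$,
\[
R_\mu(\hat Q)\le R_\mu(Q)+\pen(Q)\qquad\text{and}\qquad R_\rho(\hat Q)\le R_\rho(Q_0)+c .
\]
Apply Lemma~\ref{l:density} to $\mu$ and the distributions $(1-\eta)\mu+\eta\delta_z$. It gives $Q_1$ with $R_\mu(Q_1)\le R_\mu(Q)+\pen(Q)$ and
\[
\ell(Q_1,\cdot)-\ell_0\le4m\big(c+\max(d,0)\big),\qquad\text{where }d=R_\mu(Q_0)-R_\mu(Q_1).
\]
If $d\le D$, take $Q'=Q_1$. If $d>D$, take $Q'=(1-D/d)Q_0+(D/d)Q_1$. Then $R_\mu(Q')=R_\mu(Q_0)-D\le R_\mu(Q)$ by (i), and $\ell(Q',\cdot)-\ell_0\le4m(c+d)D/d\le8mD$.

For (iii), consider the constraints $\ell(Q',z)\le\ell(Q,z)+\pen(Q)$ and $\ell(Q',z)\le\ell_0(z)+8mD$, for all $z$. Any finite positive combination of them is met by (ii), with $\mu$ proportional to the weights on constraints of the first kind. If there are none of that kind, $Q_0$ meets it. Lemma~\ref{l:minimax} concludes.
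\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prob}]
Put $S=140m\epsilon(2+\log m)$. Lemmas~\ref{l:segment} and~\ref{l:dyadic}, with $\gamma_j=35\epsilon\max(1,m/j)$, give
\begin{equation}\label{eq:S}
L((1-\eta)\mu+\eta\nu)\le(1-\eta)L(\mu)+\eta L(\nu)+\eta S
\end{equation}
whenever $L$ is finite on the segment from $\mu$ to $\nu$.

Fix any $z_0$. By \eqref{eq:norm} and \eqref{eq:S}, $L(\sigma_z)\le\eta S$ for all $z$. By \eqref{eq:contam}, Lemma~\ref{l:majority} applies with $\Lambda=L+\epsilon$ and $c=\epsilon$, and gives $L(\sigma_\nu)\le\eta S+3\epsilon$. So $R_\nu(\hat Q)\le S+16m\epsilon$ with $\Pi_0$-probability at least $5/9$. Lemma~\ref{l:density}, applied to the Dirac masses, gives a posterior of range at most $S+16m\epsilon$. In particular $L\le S+16m\epsilon$ everywhere, and \eqref{eq:S} holds for all $\mu$.

Now fix $\mu$. For each $\nu$, with $\Pi_\mu$-probability at least $2/9$, the output is $\epsilon$-optimal for both $\mu$ and $(1-\eta)\mu+\eta\nu$. On this event, \eqref{eq:S} and $R_\mu(\hat Q)\ge L(\mu)$ give
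\[
R_\nu(\hat Q)\le L(\nu)+S+\epsilon/\eta\le2S+20m\epsilon\le580\,m\epsilon(1+\log m).
\]
Lemma~\ref{l:density}, applied to $\mu$ and the Dirac masses, provides the required posterior.
\end{proof}

\end{document}
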